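\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Istar}{\mathcal{I}^{\ast}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\allowdisplaybreaks

\begin{document}

\title{Fractional Cointegration of Geometric Functionals via a Common Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this note, we give an elementary proof of the result of Caponera, Marinucci and Vidotto that excursion areas and boundary lengths of a long memory Gaussian sphere-cross-time field, at distinct non-zero thresholds, are fractionally cointegrated. At two distant times, the field consists of independent noises plus a small common factor. The decay of each autocovariance can therefore be read from a Taylor expansion of an expected area or length, with no Wiener chaos expansion and no diagram formula. We assume that the multipoles approach their asymptotic decay in a summable way; for lengths we assume the same of the gradient, together with $C^{1}$ paths and finite variance. The argument also corrects some orders of integration and some cointegrating vectors in the original statements.

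\begin{itemize}
\item Keywords and Phrases: Spherical Random Fields, Excursion Sets, Long Memory, Fractional Cointegration, Common Factor

\item AMS Classification: 60G60; 60G15, 62M10, 62M40
\end{itemize}
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Time-dependent spherical fields and their excursion sets}

Let $Z(x,t)$, $(x,t)\in \mathbb{S}^{2}\times \mathbb{Z}$, be a Gaussian field with mean zero and variance one, isotropic in space and stationary in time. In a real orthonormal basis of spherical harmonics it reads
\begin{equation*}
Z(x,t)=\sum_{\ell \geq 0}\sum_{m=-\ell }^{\ell }a_{\ell m}(t)Y_{\ell m}(x),\qquad \E[a_{\ell m}(0)a_{\ell m}(\tau )]=C_{\ell }(\tau ),
\end{equation*}
with independent processes $a_{\ell m}$. Recall that $\sum_{m}Y_{\ell m}^{2}=(2\ell +1)/4\pi$ and that $-\Delta Y_{\ell m}=\lambda _{\ell }Y_{\ell m}$, where $\lambda _{\ell }=\ell (\ell +1)$; see \cite{MP}.

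The multipole $\ell =0$, and every other multipole which is present, has a memory parameter $d_{\ell }<\frac{1}{2}$: this means that $\tau ^{1-2d_{\ell }}C_{\ell }(\tau )$ has a finite positive limit. Negative values correspond to short memory. As in \cite{CMV}, we take $d_{\ast }:=\max_{\ell \geq 1}d_{\ell }$ to exist, and we put
\begin{equation*}
d:=d_{0}\vee d_{\ast }>0,\qquad \Istar:=\{\ell :d_{\ell }=d\},\qquad \kappa _{\ell }:=\lim_{\tau \rightarrow \infty }\tau ^{1-2d}C_{\ell }(\tau ).
\end{equation*}
Thus $\kappa _{\ell }>0$ on $\Istar$, and $\kappa _{\ell }=0$ elsewhere. It is a premise of \cite{CMV} that the multipoles in $\Istar$ govern the covariance decay of the whole field. We use it in the following precise form.

\begin{itemize}
\item \textbf{Condition A.} (\emph{Summability}) As $\tau \rightarrow \infty $,
\begin{equation}
\sum_{\ell }(2\ell +1)\left\vert \tau ^{1-2d}C_{\ell }(\tau )-\kappa _{\ell }\right\vert \rightarrow 0.  \label{condA}
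\end{equation}
\end{itemize}

This is automatic for finitely many multipoles. By dominated convergence it also holds if $|C_{\ell }(\tau )|\leq cC_{\ell }(0)\tau ^{2d-1}$ uniformly in $\ell $, which follows from the standing assumptions of \cite{MRV24}. Without some such condition, $Z$ itself need not have memory parameter $d$: take $C_{\ell }(\tau )=C_{\ell }(0)(1+|\tau |/N_{\ell })^{2d-1}$ with rapidly growing $N_{\ell }$.

The functionals under study are
\begin{equation*}
A(u;t)=\text{area}\{x:Z(x,t)>u\},\qquad \mathcal{L}(v;t)=\text{length}\{x:Z(x,t)=v\}.
\end{equation*}
Whenever lengths are involved we add a second condition.

\begin{itemize}
\item \textbf{Condition B.} (\emph{Regularity}) The field $Z(\cdot ,t)$ is a.s.\ $C^{1}$, the lengths have finite variance, and \eqref{condA} holds also with the weights $(2\ell +1)\lambda _{\ell }$.
\end{itemize}

For a $C^{1}$ field, the last requirement follows from the same uniform bound on $C_{\ell }(\tau )$. We write $\sigma _{1}^{2}$ for the variance of a derivative of $Z$ in a unit direction.

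A stationary process with autocovariance $\rho $ has \emph{order} $\delta $ if $\tau ^{1-2\delta }\rho (\tau )$ has a finite positive limit, and \emph{order at most} $\delta $ if this quantity is bounded. A negative order makes $\rho $ summable, a property denoted by $I(0)$. A vector process $X(t)$ is \emph{fractionally cointegrated}, $CI(\delta ,\delta -\delta ^{\prime })$ with $\delta ^{\prime }<\delta $, if $\gamma ^{\prime }X(t)$ has order at most $\delta ^{\prime }$ for $\gamma $ in a non-trivial proper subspace, and order $\delta $ for all other $\gamma $. This subspace is the \emph{cointegrating space}, and its dimension is the \emph{rank}. For the statistical background see \cite{Robinson}.

Caponera, Marinucci and Vidotto \cite[Propositions 1, 2, 4 and 5]{CMV} discovered that areas and lengths at different thresholds are fractionally cointegrated. Their argument starts from the Wiener chaos expansions of \cite{MRV21,MRV24}, assigns an order to each chaos through the diagram formula, and cancels the leading chaoses. It requires control of the infinitely many remaining terms, and it is written out for areas only. Other recent work simplifies the chaos expansion of level set volumes \cite{ST}, obtains the second chaos for random eigenfunctions by differentiating the mean \cite{MS}, and treats excursion areas by Hermite expansions in Hilbert space \cite{DRZ}.

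The aim of this note is to prove the cointegration results, under the conditions above, by one conditioning followed by Taylor's formula. For lengths we also need the Kac--Rice formula for the mean. A few of the statements in \cite{CMV} fail as printed; we prove corrected versions, and list the differences in Remarks \ref{rem:area} and \ref{rem:length}. The conjecture and the estimators in \cite{CMV} are not considered here.

The ingredients have a long history. Writing correlated Gaussian variables in terms of a shared factor is classical \cite{DS}, and it amounts to the identity $\E[fP_{t}f]=\E[(P_{t/2}f)^{2}]$ for the Ornstein--Uhlenbeck semigroup. Smoothing a functional by conditioning and then expanding it is the method of Ho and Hsing \cite{HH} for long memory moving averages; see \cite[Section 4]{BT} for its relation to the Hermite rank. Our contribution is to combine the two at the level of the whole field.

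\medskip \noindent \textbf{Notation}. All limits are taken as $\tau \rightarrow \infty $, and $\int $ is the integral over $\mathbb{S}^{2}$. For random variables, $O(\cdot )$ and $o(\cdot )$ refer to the $L^{2}(\Omega )$ norm, and $\equiv $ denotes equality up to a non-random term, which may depend on $\tau $. The standard normal density and distribution function are $\phi $ and $\Phi $. Hermite polynomials enter only through the derivatives $\phi ^{(n)}(-u)=H_{n}(u)\phi (u)$.

\subsection{Memory of the functionals \emph{vs} size of a common factor}

Fix a large lag $\tau $. Let $g_{\ell m},g_{\ell m}^{+},g_{\ell m}^{-}$ be independent standard Gaussian variables, and set
\begin{align*}
\xi ^{+}& =\sum_{\ell ,m}\sqrt{|C_{\ell }(\tau )|}\,g_{\ell m}Y_{\ell m}, & W^{\pm }& =\sum_{\ell ,m}\sqrt{C_{\ell }(0)-|C_{\ell }(\tau )|}\,g_{\ell m}^{\pm }Y_{\ell m}, \\
\xi ^{-}& =\sum_{\ell ,m}\operatorname{sgn}(C_{\ell }(\tau ))\sqrt{|C_{\ell }(\tau )|}\,g_{\ell m}Y_{\ell m}, & \zeta & =\sum_{\ell ,m}\sqrt{\kappa _{\ell }}\,g_{\ell m}Y_{\ell m}.
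\end{align*}
When all the $C_{\ell }(\tau )$ are non-negative, $\xi ^{+}=\xi ^{-}$ is the common factor and \eqref{cov} below is a variance. In general we write $\xi $ and $W$ for either choice of sign. Two scales will matter:
\begin{equation*}
\eps:=\tau ^{d-1/2},\qquad \eta :=\sqrt{4\pi C_{0}(\tau )}=O(\eps).
\end{equation*}
Autocovariances of size $\eta ^{2}$, $\eps^{4}$ and $\eps^{6}$ correspond to the orders $d_{0}$, $2d-\frac{1}{2}$ and $3d-1$.

\begin{lemma}
\label{lem}Let Condition A hold, let $F(Z(\cdot ,t))$ be a square-integrable functional with autocovariance $\rho $, and put $M(h):=\E F(W+h)$. Then
\begin{equation}
\rho (\tau )=\Cov(M(\xi ^{+}),M(\xi ^{-})).  \label{cov}
\end{equation}
Moreover $\int \xi =\eta g_{00}$, and $\xi /\eps\rightarrow \zeta $ in $L^{r}(\Omega \times \mathbb{S}^{2})$ for every finite $r$.
\end{lemma}

\begin{proof}
The pairs $(Z(\cdot ,0),Z(\cdot ,\tau ))$ and $(W^{+}+\xi ^{+},W^{-}+\xi ^{-})$ have the same covariances, hence the same law. Conditioning on $(g_{\ell m})$ gives \eqref{cov}. Only $Y_{00}=1/\sqrt{4\pi }$ contributes to $\int \xi $. Finally, $(\sqrt{a}-\sqrt{\kappa })^{2}\leq |a-\kappa |$ for $a\geq 0$, and $(\sqrt{|a|}+\sqrt{\kappa })^{2}\leq 2|a-\kappa |$ for $a<0$. So the Gaussian variable $\xi (x)/\eps-\zeta (x)$ has variance at most the sum in \eqref{condA}, and all its moments tend to zero.
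\end{proof}

\medskip
By the Cauchy--Schwarz inequality, \eqref{cov} yields the rule that we shall use throughout: for a non-random scale $r_{\tau }$ and a fixed random variable $V$,
\begin{equation}
M(\xi ^{\pm })\equiv r_{\tau }(V+o(1))\quad \Longrightarrow \quad \rho (\tau )=r_{\tau }^{2}(\Var V+o(1)).  \label{rule}
\end{equation}
Likewise, $M(\xi ^{\pm })\equiv O(r_{\tau })$ implies $\rho (\tau )=O(r_{\tau }^{2})$. It remains to expand the smooth function $M$ at the small argument $\xi $.

\section{Main Results}

\subsection{Fractional cointegration of excursion areas}

Let $u_{1},\dots ,u_{p_{1}}$ be distinct and non-zero, and let $\mathbf{A}(t)$ be the column vector with entries $A(u_{i};t)$. For $\gamma \in \mathbb{R}^{p_{1}}$ put
\begin{equation*}
m_{n}=m_{n}(\gamma ):=\sum_{i}\gamma _{i}H_{n-1}(u_{i})\phi (u_{i}),\qquad n\geq 1.
\end{equation*}
The hyperplanes $\{m_{1}=0\}$ and $\{m_{2}=0\}$ are spanned, respectively, by the coefficient vectors of the residuals
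\begin{equation*}
R_{j}(t)=A(u_{1};t)-\frac{\phi (u_{1})}{\phi (u_{j})}A(u_{j};t),\qquad \widetilde{R}_{j}(t)=A(u_{1};t)-\frac{u_{1}\phi (u_{1})}{u_{j}\phi (u_{j})}A(u_{j};t),
\end{equation*}
for $j=2,\dots ,p_{1}$. These vectors are the rows of the matrices $\Gamma _{1}$ and $\widetilde{\Gamma }_{1}$ of \cite{CMV}.

\begin{proposition}
\label{prop:area}Under Condition A, and for $p_{1}\geq 2$, the process $\mathbf{A}(t)$ is fractionally cointegrated of rank $p_{1}-1$ in both of the following cases.

\begin{itemize}
\item[(i)] If $d_{0}>2d_{\ast }-\frac{1}{2}$, it is $CI(d_{0},\,d_{0}-(2d-\frac{1}{2}))$, with cointegrating space $\{m_{1}=0\}$. Each $R_{j}$ has order exactly $2d-\frac{1}{2}$.

\item[(ii)] If $d_{0}<2d_{\ast }-\frac{1}{2}$, it is $CI(2d_{\ast }-\frac{1}{2},\,2d_{\ast }-\frac{1}{2}-[d_{0}\vee (3d_{\ast }-1)])$, with cointegrating space $\{m_{2}=0\}$. Each $\widetilde{R}_{j}$ has order exactly $d_{0}\vee (3d_{\ast }-1)$, with one exception: if $3d_{\ast }-1>d_{0}$, and either $u_{1}u_{j}=-1$ or all multipoles in $\Istar$ are odd, its autocovariance is $o(\tau ^{6d_{\ast }-3})$.
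\end{itemize}
\end{proposition}

\begin{proof}
Let $w:=\Var\xi (x)=O(\eps^{2})$. Since $W(x)$ is $N(0,1-w)$, the functional $\gamma ^{\prime }\mathbf{A}$ has
\begin{equation*}
M(h)=\int G(h(x),w)\,dx,\qquad G(y,w):=\sum_{i}\gamma _{i}\,\Phi \left( \frac{y-u_{i}}{\sqrt{1-w}}\right) .
\end{equation*}
All derivatives of $G$ are bounded on $\mathbb{R}\times \lbrack 0,\frac{1}{2}]$, and $\partial _{y}^{n}G(0,w)=m_{n}+O(\eps^{2})$. Taylor's formula in $y$ and Lemma \ref{lem} give
\begin{equation}
M(\xi )\equiv (m_{1}+O(\eps^{2}))\,\eta g_{00}+\frac{m_{2}}{2}\int \xi ^{2}+\frac{m_{3}}{6}\int \xi ^{3}+O(\eps^{4}),  \label{taylor}
\end{equation}
where $\int \xi ^{n}=\eps^{n}(\int \zeta ^{n}+o(1))$. Note that $\int \zeta ^{2}=\sum \kappa _{\ell }g_{\ell m}^{2}$ is not constant. We now apply \eqref{rule} to the largest term.

(i) Here $d_{0}>2d-\frac{1}{2}$, because $d_{0}>2d_{0}-\frac{1}{2}$ always holds. Thus $\eps^{2}=o(\eta )$. If $m_{1}\neq 0$, then $M(\xi )\equiv \eta (m_{1}g_{00}+o(1))$, and the order is $d_{0}$. If $m_{1}=0$, then
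\begin{equation}
M(\xi )\equiv \eps^{2}\left( \frac{m_{2}}{2}\int \zeta ^{2}+o(1)\right) .  \label{second}
\end{equation}
The order is then at most $2d-\frac{1}{2}$, with equality when $m_{2}\neq 0$. For $R_{j}$ we have $m_{2}=\phi (u_{1})(u_{1}-u_{j})\neq 0$.

(ii) Here $d=d_{\ast }>d_{0}$ and $\eta =o(\eps^{2})$. Hence \eqref{second} holds for every $\gamma $, and the order is $2d_{\ast }-\frac{1}{2}$ if $m_{2}\neq 0$. If $m_{2}=0$, then
\begin{equation*}
M(\xi )\equiv m_{1}\eta g_{00}+\eps^{3}(T+o(1)),\qquad T:=\frac{m_{3}}{6}\int \zeta ^{3}.
\end{equation*}
As $\kappa _{0}=0$, the variable $T$ is independent of $g_{00}$, so that by \eqref{cov}
\begin{equation}
\rho (\tau )=m_{1}^{2}\eta ^{2}+\eps^{6}\Var T+o(\eta ^{2}+\eps^{6}).  \label{third}
\end{equation}
The order is therefore at most $d_{0}\vee (3d_{\ast }-1)$, which proves cointegration.

For the exact order of $\widetilde{R}_{j}$, we compute $m_{1}=\phi (u_{1})(1-u_{1}/u_{j})\neq 0$ and $m_{3}=-(1+u_{1}u_{j})m_{1}$. If all multipoles in $\Istar$ are odd, then $\zeta $ is an odd function and $\int \zeta ^{3}=0$. If some $\ell \in \Istar$ is even, then $\int \zeta ^{3}$ is a cubic in $g_{\ell 0}$ with leading coefficient $\kappa _{\ell }^{3/2}\int Y_{\ell 0}^{3}$. This is non-zero, since the cube of a Legendre polynomial of even degree has positive integral over $[-1,1]$ (see \cite{Adams}). The claim now follows from \eqref{third}.
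\end{proof}

\medskip
With more thresholds, further Taylor coefficients can be cancelled, until no long memory is left.

\begin{proposition}
\label{prop:short}Under Condition A, if $m_{1}=\dots =m_{q}=0$, then $\gamma ^{\prime }\mathbf{A}(t)$ has order at most $(q+1)d-q/2$. In particular, it is $I(0)$ as soon as $q\geq \lfloor 1/(1-2d)\rfloor $.
\end{proposition}

\begin{proof}
The function $G$ solves $\partial _{w}G=-\frac{1}{2}\partial _{y}^{2}G$. Hence
\begin{equation*}
\partial _{y}^{j}\partial _{w}^{k}G(0,0)=(-1/2)^{k}\,m_{j+2k}=0\qquad \text{for }1\leq j+2k\leq q.
\end{equation*}
Taylor's formula in $(y,w)$ gives $|G(y,w)-G(0,0)|\leq c(|y|+\sqrt{w})^{q+1}$ on $\mathbb{R}\times \lbrack 0,\frac{1}{2}]$. Thus $M(\xi )\equiv O(\eps^{q+1})$ and $\rho (\tau )=O(\tau ^{-(q+1)(1-2d)})$. This is summable when $q+1>1/(1-2d)$.
\end{proof}

\begin{remark}
\label{rem:area}\normalfont These are Propositions 1 and 2 of \cite{CMV}, up to three differences. First, the exceptional case in Proposition \ref{prop:area}(ii) is not mentioned there. Second, Proposition \ref{prop:short} needs two fewer linear constraints when $d=d_{\ast }$. Third, \cite{CMV} has $d_{\ast }$ in place of $d$ in Propositions \ref{prop:area}(i) and \ref{prop:short}, which makes a difference only if $d_{0}>d_{\ast }$.

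In that case $d$ is the correct parameter. In Proposition \ref{prop:area}(i) this is because the order is exact. In Proposition \ref{prop:short}, one more Taylor term gives $M(\xi )\equiv \eps^{q+1}(m_{q+1}\int P(\zeta )+o(1))$, with $P$ a polynomial of degree $q+1$. When $0\in \Istar$, the integral has degree $q+1$ in $g_{00}$, so the bound is attained whenever $m_{q+1}\neq 0$. For $p_{1}=q+1$, this holds for every non-zero solution of $m_{1}=\dots =m_{q}=0$, by Vandermonde's determinant. Letting $d_{0}$ approach $\frac{1}{2}$, we see that no number of constraints depending on $d_{\ast }$ alone can ensure short memory.
\end{remark}

\subsection{Boundary lengths and the joint process}

Let $v_{1},\dots ,v_{p_{2}}$, $p_{2}\geq 1$, also be distinct and non-zero. Let $X(t)$ be the vector formed by the $p_{1}\geq 0$ areas $A(u_{i};t)$ followed by the lengths $\mathcal{L}(v_{j};t)$, and let $p=p_{1}+p_{2}$. With $K:=\sigma _{1}\sqrt{\pi /2}$, define three vectors in $\mathbb{R}^{p}$ by their entries:
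\begin{equation*}
\begin{array}{c|cc}
& \text{entry for }A(u;t) & \text{entry for }\mathcal{L}(v;t) \\ \hline
\va & \phi (u) & Kv\phi (v) \\
\vb & u\phi (u) & K(v^{2}-1)\phi (v) \\
\vc & 0 & K\phi (v)/(2\sigma _{1}^{2})
\end{array}
\end{equation*}
They will be the coefficients of $\int \xi $, $\frac{1}{2}\int \xi ^{2}$ and $\frac{1}{2}\int |\nabla \xi |^{2}$. Put also
\begin{equation*}
S(\gamma ):=\frac{1}{2}\sum_{\ell \in \Istar}(2\ell +1)\kappa _{\ell }^{2}\left[ \gamma ^{\prime }(\vb+\lambda _{\ell }\vc)\right] ^{2}.
\end{equation*}

We need the Kac--Rice formula for the mean \cite[Theorem 2.2 and Section 7]{AAL}. It states that if $f$ is a Gaussian field on $\mathbb{S}^{2}$, not necessarily centered, with $C^{1}$ paths and positive variance at each point, then
\begin{equation*}
\E\,\text{length}\{f=v\}=\int p_{f(x)}(v)\,\E\left[ |\nabla f(x)|\,\big|\,f(x)=v\right] dx,
\end{equation*}
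where $p_{f(x)}$ is the density of $f(x)$.

\begin{proposition}
\label{prop:joint}Under Conditions A and B, the process $\gamma ^{\prime }X(t)$ behaves as follows.

\begin{itemize}
\item[(i)] Let $d_{0}>2d_{\ast }-\frac{1}{2}$. If $\gamma ^{\prime }\va\neq 0$, the order is $d_{0}$. If $\gamma \perp \va$, it is at most $2d-\frac{1}{2}$, with equality when $S(\gamma )>0$.

\item[(ii)] Let $d_{0}<2d_{\ast }-\frac{1}{2}$. If $S(\gamma )>0$, the order is $2d_{\ast }-\frac{1}{2}$. If $\gamma \perp \vb,\vc$, it is at most $d_{0}\vee (3d_{\ast }-1)$, and it equals $d_{0}$ when $d_{0}\geq 3d_{\ast }-1$ and $\gamma ^{\prime }\va\neq 0$.

\item[(iii)] Let $d_{0}=2d_{\ast }-\frac{1}{2}$. If $\gamma ^{\prime }\va\neq 0$ or $S(\gamma )>0$, the order is $d_{0}$. If $\gamma \perp \va,\vb,\vc$, it is at most $3d_{\ast }-1$.
\end{itemize}

The spaces $\{\va\}^{\perp }$, $\{\vb,\vc\}^{\perp }$ and $\{\va,\vb,\vc\}^{\perp }$ have dimensions $p-1$, $p-2$ and $p-3$, whenever the respective number is positive. They are then the full cointegrating spaces in the three cases, provided that in (ii) and (iii) the set $\Istar$ has at least two elements.
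\end{proposition}

\begin{proof}
Both $W+\xi $ and $W-\xi $ have the law of $Z(\cdot ,0)$, so $W$ and $\xi $ are a.s.\ $C^{1}$. The estimate in Lemma \ref{lem}, with the weights $\lambda _{\ell }$, gives $\nabla \xi /\eps\rightarrow \nabla \zeta $ in every $L^{r}$, $r<\infty $. By isotropy, $\nabla W(x)$ is independent of $W(x)$ and has the law of $\sigma N$, where $N$ is standard Gaussian in $\mathbb{R}^{2}$ and $\sigma =\sigma _{1}+O(\eps^{2})$. Writing $s=\sqrt{1-w}$, we obtain
\begin{equation*}
\E\,\text{length}\{W+h=v\}=\int \frac{\sigma }{s}\,\phi \left( \frac{h-v}{s}\right) \psi \left( \frac{\nabla h}{\sigma }\right) ,\qquad \psi (z):=\E|z+N|.
\end{equation*}
The function $\psi $ is radial and, being a Gaussian convolution of a Lipschitz function, has bounded derivatives of every positive order. Also $\psi (0)=\sqrt{\pi /2}$ and $\Delta \psi (0)=\E[|N|^{3}-2|N|]=\sqrt{\pi /2}$. Hence $\psi (z)=\sqrt{\pi /2}\,(1+|z|^{2}/4)+O(|z|^{4})$ on the whole plane. For $(s,\sigma )=(1,\sigma _{1})$ the integrand is therefore
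\begin{equation*}
K\phi (v)\left\{ 1+vh+\frac{H_{2}(v)}{2}h^{2}+\frac{H_{3}(v)}{6}h^{3}+(1+vh)\frac{|\nabla h|^{2}}{4\sigma _{1}^{2}}\right\} +O(h^{4}+|\nabla h|^{4}).
\end{equation*}
For the actual $(s,\sigma )$, the coefficients change by $O(\eps^{2})$ and the remainder bound is uniform. Adding the areas by \eqref{taylor}, we find for $\gamma ^{\prime }X$
\begin{equation*}
M(\xi )\equiv (\gamma ^{\prime }\va+O(\eps^{2}))\,\eta g_{00}+\frac{1}{2}\int \left( \gamma ^{\prime }\vb\,\xi ^{2}+\gamma ^{\prime }\vc\,|\nabla \xi |^{2}\right) +\eps^{3}(T+o(1)),
\end{equation*}
where $T$ is now the integral of a cubic form in $(\zeta ,\nabla \zeta )$. The middle term is zero if $\gamma \perp \vb,\vc$. In general it is $\eps^{2}(Q+o(1))$, where by Green's formula
\begin{equation*}
Q=\frac{1}{2}\sum_{\ell ,m}\kappa _{\ell }\,\gamma ^{\prime }(\vb+\lambda _{\ell }\vc)\,g_{\ell m}^{2},\qquad \Var Q=S(\gamma ).
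\end{equation*}

This is \eqref{taylor} again. Cases (i) and (ii) follow exactly as in Proposition \ref{prop:area}, with $\gamma ^{\prime }\va$ in place of $m_{1}$ and $Q$ in place of $\frac{m_{2}}{2}\int \zeta ^{2}$; in particular, \eqref{third} holds in case (ii) for $\gamma \perp \vb,\vc$. In case (iii), $\eta /\eps^{2}$ tends to some $\theta >0$, and $Q$ is independent of $g_{00}$ because $\kappa _{0}=0$. So \eqref{rule} gives
\begin{equation*}
\rho (\tau )=\eps^{4}\left( \theta ^{2}(\gamma ^{\prime }\va)^{2}+S(\gamma )+o(1)\right) ,
\end{equation*}
while $M(\xi )\equiv O(\eps^{3})$ if $\gamma \perp \va,\vb,\vc$.

If $\Istar$ has at least two elements, $S(\gamma )=0$ is equivalent to $\gamma \perp \vb,\vc$. It remains to count dimensions. Clearly $\va\neq 0$. A relation $\alpha \va+\beta \vb+\mu \vc=0$ means that
\begin{equation*}
\alpha +\beta u_{i}=0,\qquad \alpha v_{j}+\beta (v_{j}^{2}-1)+\mu /(2\sigma _{1}^{2})=0\qquad \text{for all }i,j.
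\end{equation*}
It is trivial if $p_{2}\geq 3$, if $p_{1}\geq 2$, or if $p_{1}\geq 1$ and $\alpha =0$. Thus $\vb,\vc$ are independent for $p\geq 3$, and $\va,\vb,\vc$ are independent for $p\geq 4$.
\end{proof}

\begin{remark}
\label{rem:length}\normalfont For $p_{1}=0$, the vectors $\va,\vb,\vc$ are multiples of the rows in \cite[Proposition 4]{CMV}, and we recover the spaces and ranks stated there. In case (i), $d$ replaces $d_{\ast }$ as before. In case (ii), the residual order is given there as $d_{0}$, but the term $3d_{\ast }-1$ cannot be dropped. Indeed, with four thresholds and $0\neq \gamma \perp \va,\vb,\vc$ we have
\begin{equation*}
T=\frac{K}{6}\sum_{j}\gamma _{j}H_{3}(v_{j})\phi (v_{j})\int \zeta ^{3}.
\end{equation*}
The sum is non-zero by Vandermonde's determinant, so $\Var T>0$ as soon as $\Istar$ contains an even multipole.

For $p_{1}\geq 1$, the ranks are those of \cite[Proposition 5]{CMV}. The matrices displayed there must be replaced by $\va,\vb,\vc$, from which they differ in the area columns and in the factors involving $\sigma _{1}$.

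Finally, suppose that $\Istar=\{\ell \}$, the asymptotically monochromatic case that \cite{CMV} leaves aside. The relations in (ii) and (iii) still reduce the memory as stated, but they need not be the only ones, since $S$ vanishes on the whole of $\{\vb+\lambda _{\ell }\vc\}^{\perp }$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Adams} Adams, John C., \emph{On the expression of the product of any two Legendre's coefficients by means of a series of Legendre's coefficients,} Proc. Roy. Soc. London 27 (1878), 63--71.

\bibitem{AAL} Armentano, Diego; Aza\"{\i}s, Jean-Marc; Le\'{o}n, Jos\'{e} Rafael, \emph{On a general Kac-Rice formula for the measure of a level set,} Ann. Appl. Probab. 35 (2025); numbering as in arXiv:2304.07424.

\bibitem{BT} Bai, Shuyang; Taqqu, Murad S., \emph{Sensitivity of the Hermite rank,} arXiv:1710.01612.

\bibitem{CMV} Caponera, Alessia; Marinucci, Domenico; Vidotto, Anna, \emph{Fractional cointegration of geometric functionals,} arXiv:2507.10184.

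\bibitem{DRZ} D\"{u}ker, M.-C.; Ruiz-Medina, M. D.; Zoubouloglou, P., \emph{A Dobrushin-Major-Taqqu theorem for Hilbert space-valued random variables,} arXiv:2611.06011.

\bibitem{DS} Dunnett, Charles W.; Sobel, Milton, \emph{Approximations to the probability integral and certain percentage points of a multivariate analogue of Student's t-distribution,} Biometrika 42 (1955), 258--260.

\bibitem{HH} Ho, Hwai-Chung; Hsing, Tailen, \emph{Limit theorems for functionals of moving averages,} Ann. Probab. 25 (1997), no. 4, 1636--1669.

\bibitem{MP} Marinucci, Domenico; Peccati, Giovanni, \emph{Random fields on the sphere,} London Math. Soc. Lecture Note Ser. 389, Cambridge University Press, Cambridge, 2011.

\bibitem{MRV21} Marinucci, Domenico; Rossi, Maurizia; Vidotto, Anna, \emph{Non-universal fluctuations of the empirical measure for isotropic stationary fields on} $\mathbb{S}^{2}\times \mathbb{R}$, Ann. Appl. Probab. 31 (2021), no. 5, 2311--2349.

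\bibitem{MRV24} Marinucci, Domenico; Rossi, Maurizia; Vidotto, Anna, \emph{Fluctuations of level curves for time-dependent spherical random fields,} Ann. H. Lebesgue 7 (2024), 583--620.

\bibitem{MS} Marinucci, Domenico; Stecconi, Michele, \emph{Second-order Gaussian kinematic formulas for random eigenfunctions,} arXiv:2612.36792.

\bibitem{Robinson} Robinson, Peter M., \emph{Semiparametric analysis of long-memory time series,} Ann. Statist. 22 (1994), no. 1, 515--539.

\bibitem{ST} Stecconi, Michele; Todino, Anna Paola, \emph{New chaos decomposition of Gaussian nodal volumes,} arXiv:2505.22350.
\end{thebibliography}

\end{document}
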